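# The Critical Radius for Quickly Obtaining Feasible Solutions to Convex Quadratic MINLP Problems over a Box

Claude

*Autonomous unpublished manuscript*

## Abstract

The center-cut algorithm for convex mixed-integer nonlinear programming (MINLP) relies on a ball that lies inside the nonlinear constraints and whose center satisfies the integer restrictions. We ask how large this ball must be for any algorithm to find a feasible solution in polynomial time. We answer the question for convex quadratic constraints over a box with sides of length at most $K$, with $m$ integer and at most $\beta m$ continuous variables, where $K$ and $\beta$ are fixed. The critical radius is $\sqrt{\gamma m}$, where $\gamma=\gamma(K,\beta)$ is given by an explicit max-min formula. For every fixed $\epsilon>0$, a randomized polynomial-time algorithm succeeds at radius $\sqrt{(\gamma+\epsilon)m}$, with any number of constraints. At radius $\sqrt{(\gamma-\epsilon)m}$ the problem is NP-hard, even with one constraint. For pure binary problems the critical radius is $\frac12\sqrt{(1-2/\pi)m}\approx0.3014\sqrt m$. As $K$ or $\beta$ grows, it approaches the radius $\frac12\sqrt m$ required by plain rounding, and we determine the rate up to absolute constants.

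## 1 Introduction

Finding any feasible solution to a convex MINLP problem is NP-hard. A primal heuristic can therefore only be expected to have a guarantee on problems with some favorable property, and a natural one is that the constraints leave room around a solution.

The center-cut algorithm of Kronqvist et al. (2018), which builds on an idea of Elzinga & Moore (1975), measures this room in a particular way. It inscribes a Euclidean ball in an outer approximation of the nonlinear constraints, and it requires the center to satisfy the linear constraints and the integer restrictions. Its convergence proof rests on the existence of such a ball inside the nonlinear constraints themselves. However, each iteration solves a mixed-integer linear problem, so even a short run need not be fast. This leads to the question studied here: how large must the ball be for a feasible solution to be obtainable in polynomial time, by any method?

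Earlier guarantees of this kind use an inscribed body with a fractional center. With $m$ integer variables, rounding moves a point by at most $\frac12\sqrt m$, so a ball of that radius is sufficient. The cube tests of Bromberger & Weidenbach (2016) and the granularity approach of Neumann et al. (2020) refine this observation. For $l$ linear constraints, randomized rounding (Raghavan & Thompson, 1987) needs only a radius of order $\sqrt{\log l}$, and Chandrasekaran & Vempala (2014) give sharper results for random polytopes. For quadratic constraints, the value $\frac12\sqrt m$ cannot be lowered while the center is fractional, since a smaller ball around $(\frac12,\dots,\frac12)$ contains no integer point.

In this paper, we determine how much is gained when the unknown center satisfies the integer restrictions. We consider convex quadratic constraints over a box with sides of length at most $K$, and at most $\beta m$ continuous variables. For fixed $K$ and $\beta$, Theorems 1 and 2 give a randomized algorithm and an NP-hardness result that meet at the radius $\sqrt{\gamma(K,\beta)m}$. Proposition 1 and Theorem 3 show that

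$$\gamma(1,0)=\frac14\Big(1-\frac2\pi\Big),\qquad \frac14-\gamma(K,\beta)=\Theta\Big(\min\big\{K^{-1/2},(\beta K^2)^{-1/3}\big\}\Big).$$

Thus, plain rounding can be improved by a constant factor for every fixed $K$ and $\beta$. Unless NP = RP, no such improvement is possible when either parameter is unrestricted.

The closest earlier results concern the little Grothendieck problem. For pure binary problems with one constraint that is symmetric about the midpoint of the cube, the algorithmic statement follows from the $2/\pi$ theorem of Nesterov (1998). The hardness statement for pure binary problems follows from Theorem 3.1 of Bhattiprolu et al. (2018), which adapts the reduction of Briët et al. (2017). To our knowledge, the algorithm for arbitrarily many constraints is new even in the binary case, as are both sides of the threshold for general integer and continuous variables.

Several of our tools come from elsewhere. Park & Boyd (2018) round Gaussian samples from a semidefinite relaxation as a heuristic for integer quadratic problems. Making a few guesses to remove global correlation before rounding is an idea of Barak et al. (2011) and Raghavendra & Tan (2012), and our potential argument is in the style of Frieze & Kannan (1999). The pairing of a Gaussian rounding scheme with a matching reduction follows a pattern familiar from Raghavendra (2008), although we do not need the Unique Games Conjecture.

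## 2 Background

Let $\mathbf z=(\mathbf x,\mathbf y)\in\mathbb R^n\times\mathbb R^m$ and $d=n+m$. We consider the problem

$$\text{find }\ \mathbf z\in N\cap L\cap Y,\tag{P}$$

where

$$N=\{\mathbf z\mid g_k(\mathbf z)\le0,\ k=1,\dots,l\},\qquad Y=\mathbb R^n\times\mathbb Z^m .$$

An integer $K\ge1$ and a real number $\beta\ge0$ are fixed, all input data are rational, and we make three assumptions.

**Assumption 1.** Each constraint function has the form $g_k(\mathbf z)=\mathbf z^TQ_k\mathbf z+2\mathbf b_k^T\mathbf z+g_k(\mathbf 0)$ with $Q_k\succeq0$.

**Assumption 2.** The set $L$ is a box with sides of length at most $K$, and the integer variables have integer bounds.

**Assumption 3.** We have $m\ge1$ and $n\le\beta m$.

After a translation, $L\cap Y=D_1\times\dots\times D_d$. Here each $D_j$ is an *integer domain* $\{0,\dots,u\}$ or a *continuous domain* $[0,u]$, with $u\le K$. Unless otherwise indicated, vector norms are Euclidean and matrix norms are spectral. We write $B(\mathbf z,r)$ for a closed ball, and for a feasible problem we define

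$$r^*=\sup\{r\mid B(\mathbf z,r)\subset N\text{ for some }\mathbf z\in L\cap Y\}.\tag{1}$$

This is the value of the center-cut subproblem with the outer approximation replaced by $N$. An objective cut, or any linear inequality other than a variable bound, can be included among the $g_k$ and must then hold on the entire ball. Kronqvist et al. (2018) allow a general polytope $L$. Some restriction is necessary here, since otherwise it is already NP-hard to find a point of $L\cap Y$.

The critical radius is defined through a one-dimensional rounding experiment. A *type* is a triple $\theta=(D,\mu,\sigma)$, where $D$ is a domain, and $\mu$ and $\sigma$ are the mean and standard deviation of some finitely supported distribution on $D$. With $G$ a standard normal variable, the *cost* of the type at the factor $\alpha\ge0$ is

$$c_\theta(\alpha)=\mathbb E\,\operatorname{dist}(\mu+\alpha\sigma G,\,D)^2 .\tag{2}$$

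Some point of $D$ lies within $\sigma$ of $\mu$, and therefore

$$c_\theta(\alpha)\le2\sigma^2\qquad\text{for }0\le\alpha\le1.\tag{3}$$

A *profile* is a finite list of $m_0\ge1$ integer types and at most $\beta m_0$ continuous types, with repetitions allowed. Its cost is $C(\alpha)=\frac1{m_0}\sum_\theta c_\theta(\alpha)$, and we define

$$\gamma=\gamma(K,\beta)=\sup_{\text{profiles}}\ \min_{0\le\alpha\le1}C(\alpha).\tag{4}$$

The choice $\alpha=0$ corresponds to plain rounding and gives $\gamma\le\frac14$.

## 3 The shrink-and-round algorithm

Fix $\epsilon\in(0,\frac12)$, and suppose that $B(\mathbf z^*,r)\subset N$ for an unknown $\mathbf z^*\in L\cap Y$, where $r^2=(\gamma+\epsilon)m$. The algorithm maintains estimates $p_j$ of $z_j^*$ and $q_j$ of $(z^*_j)^2$. It samples a Gaussian vector with these moments, shrinks it towards its mean, and rounds it. The correlations are chosen by a semidefinite program. If no suitable correlations exist, we obtain a direction that has a constant probability of improving the estimates.

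In Sections 3 and 5, a *constant* is a positive number depending only on $K$, $\beta$ and $\epsilon$. We discard constant constraint functions and scale the others so that

$$\tfrac12\le\max\{\|Q_k\|,\|\mathbf b_k\|/\sqrt d\}\le1.\tag{5}$$

The parameters are

$$\rho^2=(\gamma+\epsilon/2)m,\qquad \eta=\frac{\chi}{40K},\qquad\delta=\frac{\delta_0}{\ln(4l)},$$

where $\chi$ is the constant from Lemma 1 and $\delta_0$ is a sufficiently small constant.

The estimates are kept in the set

$$S=\big\{(\mathbf p,\mathbf q)\ \big|\ (p_j,q_j)\in\operatorname{conv}\{(t,t^2)\mid t\in D_j\}\ \ \forall j\big\}.$$

With $\sigma_j^2=q_j-p_j^2$, the triples $(D_j,p_j,\sigma_j)$ form a profile, whose individual costs we denote by $c_j$. These costs are Lipschitz on $[0,1]$, with a bound depending only on $K$. By Eq. (4), a search over a fixed grid gives $\alpha\in[0,1]$ with

$$\sum_jc_j(\alpha)\le(\gamma+\epsilon/4)m.\tag{6}$$

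Let $R_j(t)$ be a point of $D_j$ nearest to $t$, and define the rounding error

$$U_j(t)=R_j(p_j+\alpha\sigma_jt)-(p_j+\alpha\sigma_jt).$$

We split this error into a mean, a linear part and a remainder by setting

$$a_j=\mathbb E\,U_j(G),\qquad\kappa_j=\frac{\mathbb E[G\,U_j(G)]}{\sigma_j},\qquad\tau=\sum_j\big(c_j(\alpha)-a_j^2-\kappa_j^2\sigma_j^2\big).\tag{7}$$

If $\sigma_j=0$, then $U_j=0$ and we put $\kappa_j=0$. By Bessel's inequality, every term of $\tau$ is nonnegative. Eq. (3) then gives $\kappa_j^2\le2$, so the matrix $H=\operatorname{diag}(\alpha+\kappa_j)$ satisfies $\|H\|^2<6$. Note also that $\mathbf p+\mathbf a\in L$.

For a covariance matrix $M$, we estimate the value of constraint $k$ after rounding by

$$\varphi_k(M)=g_k(\mathbf p+\mathbf a)+\langle HQ_kH,M\rangle+\|Q_k\|\tau .$$

Over the set $\mathcal M=\{M\succeq0\mid\operatorname{tr}M\le K^2d\}$, we minimize

$$\Psi(M)=\max\left\{\max_k\frac{\varphi_k(M)+6\chi d}{\chi d},\ \ \frac{\sum_j|M_{jj}-\sigma_j^2|}{\eta^2d},\ \ \frac{\|M\|}{\delta d}\right\}.\tag{SDP}$$

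The value $\Psi(M)$ is the maximum of

$$\Psi_{\lambda,\omega,W}(M)=\sum_k\lambda_k\frac{\varphi_k(M)+6\chi d}{\chi d}+\frac{\sum_j\omega_j(M_{jj}-\sigma_j^2)}{\eta^2d}+\frac{\langle W,M\rangle}{\delta d}$$

over all $\lambda\ge0$, $\omega\in\mathbb R^d$ and $W\succeq0$ with $\sum_k\lambda_k+\|\omega\|_\infty+\operatorname{tr}W\le1$. By the minimax theorem and semidefinite programming, we can compute in polynomial time a matrix $M\in\mathcal M$ and multipliers such that

$$\Psi_{\lambda,\omega,W}(M')\ge\Psi(M)-1\qquad\forall M'\in\mathcal M.\tag{8}$$

The trial solution $\mathbf Z\in L\cap Y$ is obtained from independent samples $\boldsymbol\zeta\sim\mathcal N(0,M)$ and $\boldsymbol\zeta'\sim\mathcal N(0,\eta^2I)$ by

$$X_j=\frac{\zeta_j+\zeta_j'}{\sqrt{M_{jj}+\eta^2}},\qquad Z_j=R_j(p_j+\alpha\sigma_jX_j).\tag{9}$$

If $\mathbf Z$ is infeasible, we update the estimates. First, we find $k_0$ and $\mathbf u_0$ that maximize $g_k(\mathbf p+\mathbf u)$ over all $k$ and $\|\mathbf u\|\le\rho$, up to an additive error of $\chi d$. This requires $l$ trust-region problems, which are solvable in polynomial time (Ye, 1992). Next, we define three linear forms in $(\mathbf v,\mathbf e)\in\mathbb R^{2d}$:

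$$\begin{aligned}
\Lambda_1&=-\frac1{\chi d}\nabla g_{k_0}(\mathbf p+\mathbf u_0)^T\mathbf v,\\
\Lambda_2&=\frac4{\epsilon m}\sum_j\big(\kappa_j^2(e_j-2p_jv_j)+2a_j\kappa_jv_j\big),\\
\Lambda_3&=\frac1{\eta^2d}\sum_j\omega_j(e_j-2p_jv_j)-\frac1{\chi d}\sum_k\lambda_k\nabla g_k(\mathbf p+\mathbf a)^TH\mathbf v .
\end{aligned}\tag{10}$$

For $i\le3$, let $\mathbf w_i$ be the coefficient vector of $\Lambda_i$ scaled to unit length, or zero if the form vanishes. Finally, write $W=\sum_i\mathbf h_i\mathbf h_i^T$ with mutually orthogonal $\mathbf h_i$, and let $\mathbf w_4=(\sum_i\pm\mathbf h_i,\mathbf 0)$ with independent uniform signs. All four vectors have length at most one. The procedure is summarized in Algorithm 1.

**Algorithm 1** One run of the shrink-and-round algorithm

```
1. Initialization. Choose any (p,q) in S.
2. Repeat T = floor(8K^4/δ) + 1 times.
   2.a Choose α by Eq. (6) and compute the quantities in Eq. (7).
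   2.b Solve problem (SDP) to the accuracy in Eq. (8).
   2.c Sample Z by Eq. (9). If Z is feasible, return Z.
   2.d Choose w uniformly among w_1, w_2, w_3, w_4.
   2.e Replace (p,q) by the projection of
       (p,q) + (1/2)·sqrt(δd)·w onto S.
3. Report failure.
```

As is customary for semidefinite rounding, we state the algorithm with real numbers and exact Gaussian samples. Polynomially many bits suffice, since the subproblems are needed only to additive accuracy, Eq. (7) involves only one-dimensional integrals, and the sampled covariance $M+\eta^2I$ is bounded away from singularity. Lemma 2 leaves a margin for truncating the continuous coordinates of $\mathbf Z$, after which feasibility is checked exactly.

## 4 Illustrative example

To see the purpose of the factor $\alpha$, consider pure binary problems, so that $K=1$ and $\beta=0$. Put $\alpha_0=\mathbb E|G|=\sqrt{2/\pi}$. The *balanced type* $(\{0,1\},\frac12,\frac12)$ has the cost

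$$\tfrac14\,\mathbb E(\alpha|G|-1)^2=\tfrac14(1-2\alpha_0\alpha+\alpha^2).\tag{11}$$

Plain rounding, with $\alpha=0$, corresponds to the radius $0.5\sqrt m$. Rounding an unshrunk Gaussian sample, with $\alpha=1$, corresponds to about $0.3179\sqrt m$. The best choice is $\alpha=\alpha_0$, which gives about $0.3014\sqrt m$. The following proposition shows that biased variables cost no more at this factor.

**Proposition 1.** *We have $\gamma(1,0)=\frac14(1-2/\pi)$. Consequently, $\gamma(K,\beta)>0.0908$ for all $K$ and $\beta$.*

*Proof.* Eq. (11) gives the lower bound, for all $K$ and $\beta$. For the upper bound, rescale $\{0,1\}$ to $\{-1,1\}$, which multiplies the costs by four. Types with $\sigma=0$ cost nothing, so by symmetry we may take the mean to be $\mu\in[0,1)$. Then $\sigma^2=1-x$, where $x=\mu^2$.

Define $t=t(\mu)$ by $\Pr(|G|\le t)=\mu$, and let $J=e^{-t^2/2}$. The variable $V=\operatorname{sign}(G+t)$ satisfies $\mathbb EV=\mu$ and $\mathbb E[GV]=\alpha_0J$. The rescaled cost at $\alpha_0$ is therefore at most

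$$\mathbb E(V-\mu-\alpha_0\sigma G)^2=(1+\alpha_0^2)(1-x)-2\alpha_0^2\sigma J.\tag{12}$$

Since $t'=e^{t^2/2}/\alpha_0$, all derivatives of $t$ are nonnegative on $[0,1)$. By Bernstein's theorem on absolutely monotone functions, $t$ is the sum of its Taylor series there, and this series is odd. From $J'=-t/\alpha_0$ we obtain $J=1-\sum_{i\ge1}s_ix^i$, with $s_i\ge0$ and $s_1=\pi/4$. Moreover, $\sum_is_i=1$, because $J\to0$ as $\mu\to1$.

With $b=1-\pi/4<\frac14$, it follows that $J\ge1-\frac\pi4x-bx^2=(1-x)(1+bx)$. Hence

$$\sigma J\ge(1-x)^{3/2}(1+bx)\ge\big(1-\tfrac32x+\tfrac38x^2\big)(1+bx)\ge1-\big(\tfrac12+\tfrac\pi4\big)x .$$

Substituting this in Eq. (12) cancels the terms in $x$ and leaves $1-\alpha_0^2$. □

## 5 Proof of convergence

We show that every iteration has a constant probability of either finding a feasible solution or moving the estimates closer to their true values. We begin with two properties of quadratic functions on balls.

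**Lemma 1.**

*(a) There is a constant $\chi$ such that $g_k\le-8\chi d$ on $B(\mathbf z^*,\rho)$ for all $k$.*

*(b) If $g_k\le h$ on $B(\mathbf z,\rho)$ and $\|\mathbf u\|\le\rho$, then $g_k(\mathbf z+\mathbf u)+\|Q_k\|(\rho^2-\|\mathbf u\|^2)\le h$.*

*Proof.* (a) The function $F(t)=\max_{\|\mathbf u\|\le1}g_k(\mathbf z^*+t\mathbf u)$ is convex and $F(r)\le0$. Thus,

$$-F(\rho)\ge\frac{r-\rho}\rho\big(F(\rho)-F(0)\big)\ge\frac{r-\rho}{\rho}\max\{\rho^2\|Q_k\|,\ \rho\|\nabla g_k(\mathbf z^*)\|\}.$$

If $\|Q_k\|<1/(4K)$, then Eq. (5) gives $\|\mathbf b_k\|\ge\sqrt d/2$, and hence $\|\nabla g_k(\mathbf z^*)\|\ge\sqrt d/2$. The maximum is therefore at least $\min\{\rho^2/(4K),\rho\sqrt d/2\}$. This is at least a constant times $d$ by Assumption 3, and $(r-\rho)/\rho$ is a constant.

(b) Let $\mathbf h$ be a unit eigenvector of $Q_k$ with eigenvalue $\|Q_k\|$. The line $\mathbf z+\mathbf u+t\mathbf h$ meets the boundary of the ball at $t_-\le0\le t_+$, where $-t_-t_+=\rho^2-\|\mathbf u\|^2$. The distribution on $\{t_-,t_+\}$ with mean zero has second moment $-t_-t_+$. Averaging $g_k$ over this distribution gives the claim. □

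Next, we use two concentration inequalities (Boucheron et al., 2013, Theorems 5.6 and 6.10). Let $F$ be $A$-Lipschitz and let $t>0$.

- If $\boldsymbol\zeta\sim\mathcal N(0,M)$, then $F(\boldsymbol\zeta)$ exceeds its mean by more than $t$ with probability at most $\exp(-t^2/(2A^2\|M\|))$.
- If $F$ is convex and differentiable on $[0,K]^d$, and its arguments are independent random variables in $[0,K]$, then the corresponding probability is at most $\exp(-t^2/(2A^2K^2))$.

**Lemma 2.** *Let $\delta_0$ be sufficiently small and let $d\ge1/\delta$. If $\Psi(M)\le3$, then with probability at least $\frac12$ we have $g_k(\mathbf Z)\le-\chi d$ for all $k$.*

*Proof.* Let $\mathbf V=(\sigma_jX_j)_j$ and $E_j=U_j(X_j)-a_j-\kappa_j\sigma_jX_j$, so that

$$\mathbf Z=\mathbf p+\mathbf a+H\mathbf V+\mathbf E .$$

Each $X_j$ is standard normal, and Eq. (7) gives $\mathbb EE_j=\mathbb E[E_jX_j]=0$ and $\mathbb E\|\mathbf E\|^2=\tau$. Since $\mathbb E[X_i\mid X_j]$ is a multiple of $X_j$, we also have $\mathbb E[E_jX_i]=0$ for every $i$. Expanding the quadratic function gives

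$$\mathbb E\,g_k(\mathbf Z)\le g_k(\mathbf p+\mathbf a)+\mathbb E[\mathbf V^THQ_kH\mathbf V]+\|Q_k\|\tau.\tag{13}$$

With $s_j=\sqrt{M_{jj}+\eta^2}$, we have $V_j-\zeta_j=(\sigma_j-s_j)X_j+\zeta_j'$ and $(\sigma_j-s_j)^2\le|M_{jj}-\sigma_j^2|+\eta^2$. As $\Psi(M)\le3$, this gives $\mathbb E\|\mathbf V-\boldsymbol\zeta\|^2\le10\eta^2d$. Both $\mathbb E\|\mathbf V\|^2$ and $\mathbb E\|\boldsymbol\zeta\|^2$ are at most $K^2d$. By the Cauchy–Schwarz inequality, replacing $\mathbf V$ by $\boldsymbol\zeta$ in Eq. (13) changes the right-hand side by at most $12\sqrt{10}\,K\eta d\le\chi d$. Therefore,

$$\mathbb E\,g_k(\mathbf Z)\le\varphi_k(M)+\chi d\le-2\chi d .$$

It remains to bound the deviation from the mean. Given $\boldsymbol\zeta$, the variables $Z_j$ are independent, and

$$F_k(\boldsymbol\zeta):=\mathbb E[g_k(\mathbf Z)\mid\boldsymbol\zeta]=g_k\big(\mathbb E[\mathbf Z\mid\boldsymbol\zeta]\big)+\sum_j(Q_k)_{jj}\operatorname{Var}(Z_j\mid\zeta_j).$$

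For a measurable function $f$ with values in $[0,A]$, the derivative of $t\mapsto\mathbb Ef(t+\zeta_j')$ equals $\mathbb E[f(t+\zeta_j')\zeta_j']/\eta^2$, which is at most $A/\eta$ in absolute value. The conditional mean and variance of $Z_j$ are thus Lipschitz in $\zeta_j$, with constants $K/\eta$ and $3K^2/\eta$. By Eq. (5), the function $g_k$ is $O(\sqrt d)$-Lipschitz on $[0,K]^d$, and it follows that $F_k$ is $O(\sqrt d)$-Lipschitz.

Since $\|M\|\le3\delta d$, the two concentration inequalities give a constant $A_1$, independent of $\delta_0$, such that

$$\Pr\big(F_k>\mathbb EF_k+\tfrac12\chi d\big)\le e^{-A_1/\delta},\qquad\Pr\big(g_k(\mathbf Z)>F_k+\tfrac12\chi d\big)\le e^{-A_1d}.$$

For $\delta_0\le A_1$, the union bound gives a failure probability of at most $2le^{-A_1/\delta}\le\frac12$. □

For the remaining case, we define the error of the estimates as $\Delta=(\mathbf v,\mathbf e)$, where $\mathbf v=\mathbf z^*-\mathbf p$ and $e_j=(z_j^*)^2-q_j$. The reason for estimating second moments is the identity

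$$v_j^2-\sigma_j^2=e_j-2p_jv_j,\tag{14}$$

whose right-hand side is linear in $\Delta$.

**Lemma 3.** *Let $\delta_0$ be sufficiently small. If $\Psi(M)>3$, then the direction chosen in step 2.d satisfies $\mathbf w^T\Delta\ge\frac12\sqrt{\delta d}$ with probability at least $3/128$.*

*Proof.* The gradients in Eq. (10) have length $O(\sqrt d)$. The coefficient vectors of the three forms therefore have length at most $A_2/\sqrt d$, for a constant $A_2$ independent of $\delta_0$. We take $\delta_0\le4/A_2^2$. If $\Lambda_i(\Delta)\ge1$ for some $i$, then $\mathbf w_i^T\Delta\ge\sqrt d/A_2\ge\frac12\sqrt{\delta d}$, and $\mathbf w_i$ is chosen with probability $\frac14$. We may thus assume that all three forms are less than one at $\Delta$.

By convexity and Lemma 1(a),

$$g_{k_0}(\mathbf p+\mathbf u_0)\le g_{k_0}(\mathbf z^*+\mathbf u_0)+\chi d\,\Lambda_1(\Delta)\le-7\chi d .$$

The choice of $k_0$ and $\mathbf u_0$ then gives $g_k\le-6\chi d$ on $B(\mathbf p,\rho)$ for every $k$. The same bound holds on $B(\mathbf z^*,\rho)$. Since $0\le\alpha\le1$, convexity extends it to $B(\mathbf p+\alpha\mathbf v,\rho)$.

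Let $u_j=a_j+\kappa_jv_j$. From Eqs. (6), (7) and (14),

$$\|\mathbf u\|^2+\tau=\sum_jc_j(\alpha)+\frac{\epsilon m}4\Lambda_2(\Delta)\le\rho^2 .$$

Since $\mathbf p+\alpha\mathbf v+\mathbf u=\mathbf p+\mathbf a+H\mathbf v$, Lemma 1(b) yields $g_k(\mathbf p+\mathbf a+H\mathbf v)+\|Q_k\|\tau\le-6\chi d$. Equivalently,

$$\varphi_k(\mathbf v\mathbf v^T)+6\chi d\le-\nabla g_k(\mathbf p+\mathbf a)^TH\mathbf v .$$

The matrix $\mathbf v\mathbf v^T$ belongs to $\mathcal M$, so Eqs. (8) and (14) give

$$2<\Psi_{\lambda,\omega,W}(\mathbf v\mathbf v^T)\le\Lambda_3(\Delta)+\frac{\mathbf v^TW\mathbf v}{\delta d}.$$

Hence $\mathbf v^TW\mathbf v>\delta d$.

The variable $\mathbf w_4^T\Delta=\sum_i\pm\mathbf h_i^T\mathbf v$ is symmetric. Its second moment is $\mathbf v^TW\mathbf v$, and its fourth moment is at most $3(\mathbf v^TW\mathbf v)^2$. By the Paley–Zygmund inequality, it is at least $\frac12\sqrt{\delta d}$ with probability at least $\frac12\cdot\frac13\cdot(\frac34)^2=\frac3{32}$. The direction $\mathbf w_4$ is chosen with probability $\frac14$. □

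The two cases can now be combined.

**Theorem 1.** *Fix $K$, $\beta$ and $\epsilon>0$. There is a randomized polynomial-time algorithm that finds a feasible solution, with probability at least $\frac12$, to every problem (P) that satisfies Assumptions 1–3 and has $r^*\ge\sqrt{(\gamma(K,\beta)+\epsilon)m}$.*

*Proof.* By decreasing $\epsilon$, we may assume that $\epsilon<\frac12$ and that the ball $B(\mathbf z^*,r)$ of Section 3 exists.

If $d<1/\delta$, we enumerate the integer variables together with a grid for the continuous variables. A constant spacing of at most $\sqrt{\gamma/(1+\beta)}$ ensures that some grid point lies in $B(\mathbf z^*,r)$. The number of points is $e^{O(d)}=(4l)^{O(1)}$.

Otherwise, we use Algorithm 1. The true moments of $\mathbf z^*$ lie in the convex set $S$, so projection onto $S$ does not increase $\|\Delta\|$. Consequently, a direction with $\mathbf w^T\Delta\ge\frac12\sqrt{\delta d}$ reduces $\|\Delta\|^2$ by at least $\delta d/4$.

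By Lemmas 2 and 3, each iteration either returns a feasible solution or achieves this reduction with probability at least $3/128$, conditionally on the past. Initially $\|\Delta\|^2\le2K^4d$, so $T$ consecutive reductions are impossible. One run therefore succeeds with probability at least $(3/128)^T$. As $T=O(\ln(4l))$, it is enough to make $\lceil(128/3)^T\rceil=(4l)^{O(1)}$ independent runs. □

## 6 Proof of hardness

We now construct an affine subspace that either contains a point of $L\cap Y$ or stays far from all such points. In the latter case, the coordinates of its nearby points behave like the Gaussian variables in Eq. (2). A subspace places no upper limit on the factor $\alpha$, so we first show that factors above one are of no use.

For an integer domain $D$, we write

$$\operatorname{dist}(t,D)^2=\operatorname{dist}(t,\mathbb Z)^2+o(t),\qquad P(\mu,s)=\mathbb E\operatorname{dist}(\mu+sG,\mathbb Z)^2,\tag{15}$$

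where the function $o\ge0$ is the extra cost caused by the bounds.

**Lemma 4.** *Let $\gamma_0=0.0903$. If a profile satisfies $C(1)\ge\gamma_0$, then $C(\alpha)\ge C(1)$ for all $\alpha\ge1$.*

*Proof.* It suffices to show that $(C(\alpha)-\gamma_0)\alpha^{-3/2}$ is nondecreasing for $\alpha\ge1$. After multiplication by $m_0$, this expression is a sum of three kinds of terms.

A continuous type contributes $c_\theta(\alpha)\alpha^{-3/2}$. The function $\alpha\mapsto\operatorname{dist}(\mu+\alpha t,D)$ is convex and vanishes at zero. Hence even $c_\theta(\alpha)\alpha^{-2}$ is nondecreasing.

An integer type contributes $\alpha^{-3/2}\,\mathbb E\,o(\mu+\alpha\sigma G)$. For $D=\{0,\dots,u\}$ and $t\ge0$, we have

$$o(\mu+t)=2\sum_{i\ge0}(t-b-i)_+,\qquad b=u+\tfrac12-\mu\ge\tfrac12 .$$

On an interval where exactly $J$ terms are positive, $o\le J(J+1)\le2J^2$ and $to'-o=2\sum_{i<J}(b+i)\ge J^2$. Thus $to'\ge\frac32o$, and $o(\mu+t)t^{-3/2}$ is nondecreasing. Negative displacements are treated symmetrically.

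An integer type also contributes $(P(\mu,\alpha\sigma)-\gamma_0)\alpha^{-3/2}$. If $\sigma=0$, then $P=0$ and the term is increasing. Otherwise, periodicity and symmetry let us assume $0\le\mu\le\frac12$. An integer-valued variable with mean $\mu$ has variance at least $\mu(1-\mu)$, so it remains to prove

$$P-\tfrac23s\,\partial_sP\le\gamma_0\qquad\text{whenever }s>0,\ s^2\ge\mu(1-\mu).\tag{16}$$

Suppose first that $s\le\frac14$. Then $\mu<0.1$ and $P\le\mu^2+s^2<\gamma_0$. With $\phi$ the standard normal density, integration by parts gives

$$\partial_sP=2s\Big(1-\sum_{i\in\mathbb Z}s^{-1}\phi\big((i+\tfrac12-\mu)/s\big)\Big).$$

Each summand increases with $s$ on $(0,\frac14]$, so the sum is at most $8\sum_{i\ge0}\phi(1.6+4i)<0.9$. Hence $\partial_sP>0$, and Eq. (16) holds.

For $s\ge\frac14$, the Fourier series of $\operatorname{dist}(t,\mathbb Z)^2$ gives

$$P-\tfrac23s\,\partial_sP=\frac1{12}+\sum_{i\ge1}\frac{(-1)^i\cos(2\pi i\mu)}{\pi^2i^2}\,\psi(2\pi^2i^2s^2),$$

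where $\psi(x)=(1+\frac43x)e^{-x}$ is decreasing for $x\ge\frac14$. Put $\nu=\frac12-\mu$. The term with $i=1$ is nonpositive if $\nu\ge\frac14$. Otherwise, the inequalities $s^2\ge\frac14-\nu^2$ and $\cos(2\pi\nu)\le e^{-2\pi^2\nu^2}$ bound it by $\psi(\pi^2/2)/\pi^2<0.00553$. The term with $i=2$ is at most $\psi(\pi^2/2)/(4\pi^2)<0.00139$. The remaining terms sum to at most $\psi(9\pi^2/8)\sum_{i\ge3}(\pi i)^{-2}<0.00002$. Together with $\frac1{12}$, the total is less than $\gamma_0$. □

The reduction starts from Smooth Label Cover. An instance consists of a regular graph $(\mathcal V,\mathcal E)$ and maps $\pi_{ev},\pi_{ew}:[R]\to[R']$ for each edge $e=vw$. A labeling $\ell:\mathcal V\to[R]$ satisfies the edge if $\pi_{ev}(\ell(v))=\pi_{ew}(\ell(w))$.

We use the following theorem of Guruswami et al. (2016), as stated in Theorem 2.1 of Briët et al. (2017, arXiv version). For every $s>0$ there is an integer $t$ such that, for every $\iota>0$ and suitable fixed $R$ and $R'$, it is NP-hard to distinguish two cases. In a *yes-instance*, some labeling satisfies all edges. In a *no-instance*, every labeling satisfies less than a fraction $s$ of them. The instances have these properties:

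1. Two distinct labels of a vertex $v$ have the same image under $\pi_{ev}$ for at most a fraction $\iota$ of the edges at $v$.
2. Every preimage $\pi_{ev}^{-1}(j)$ has at most $t$ elements.
3. A set containing a fraction $\xi$ of the vertices spans at least a fraction $\xi^2/2$ of the edges.

Let $\mathcal H$ be the space of all families $\mathbf f=(\mathbf f_v)_{v\in\mathcal V}$, with $\mathbf f_v\in\mathbb R^R$, such that

$$\sum_{i\in\pi_{ev}^{-1}(j)}f_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}f_w(i)\qquad\forall e=vw,\ j\in[R'].\tag{17}$$

A labeling that satisfies all edges gives a member of $\mathcal H$ consisting of standard basis vectors. We call a vector *$\xi$-peaked* if its largest absolute entry is at least $\xi$ and its Euclidean norm is at most $1/\xi$. The next lemma is the decoding argument of Briët et al. (2017), which we include in the form needed here.

**Lemma 5.** *For every $\xi\in(0,1)$, the parameters $s$ and $\iota$ can be chosen so that, in a no-instance, every $\mathbf f\in\mathcal H$ has fewer than $\xi|\mathcal V|$ components that are $\xi$-peaked.*

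*Proof.* Take $s=\xi^{10}/64$, and then choose $\iota$ with $\iota(16t^2/\xi^4)^2\le\xi^2/4$. Suppose that at least $\xi|\mathcal V|$ vertices are peaked. For each of them, put

$$A_v=\{i\mid|f_v(i)|\ge\xi/2\},\qquad A'_v=\{i\mid|f_v(i)|\ge\xi/(4t)\}.$$

Then $|A_v|\le4/\xi^4$ and $|A'_v|\le16t^2/\xi^4$. By property 1, the map $\pi_{ev}$ fails to be injective on $A_v'$ for at most a fraction $\xi^2/8$ of the edges at $v$. By property 3, at least $\xi^2|\mathcal E|/4$ edges $e=vw$ therefore have two peaked endpoints and maps that are injective on $A'_v$ and $A'_w$.

For such an edge, choose $i$ with $|f_v(i)|\ge\xi$, and let $j=\pi_{ev}(i)$. By injectivity and property 2, the left-hand side of Eq. (17) has absolute value at least $3\xi/4$. On the right, at most one index belongs to $A_w'$, and the others contribute at most $\xi/4$. Thus some label in $A_w$ maps to $j$.

Labeling each peaked vertex independently and uniformly from $A_v$ satisfies such an edge with probability at least $\xi^8/16$. Some labeling then satisfies at least a fraction $s$ of all edges, which is a contradiction. □

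We can now turn a nearly optimal profile into a hard problem.

**Theorem 2.** *Fix $K$, $\beta$ and a rational number $\gamma'$ with $0<\gamma'<\gamma(K,\beta)$. For problems (P) that satisfy Assumptions 1–3 and have a single quadratic constraint, it is NP-hard to distinguish those with $r^*\ge\sqrt{\gamma'm}$ from those that are infeasible. Unless NP = RP, no randomized polynomial-time algorithm finds a feasible solution with probability at least $\frac12$ whenever $r^*\ge\sqrt{\gamma'm}$.*

*Proof.* By Proposition 1, we can choose $\gamma''$ with $\max\{\gamma',\gamma_0\}<\gamma''<\gamma$. Fix a profile with $\min_{[0,1]}C>\gamma''$. By continuity, we may assume that its domains have rational endpoints and that its distributions have rational atoms and probabilities. Lemma 4 gives

$$C(\alpha)>\gamma''\qquad\forall\alpha\ge0.\tag{18}$$

There is a finite set $\Omega$ such that each type $\theta=(D_\theta,\mu_\theta,\sigma_\theta)$ in the list is realized by a function $Y_\theta:\Omega\to D_\theta$ under the uniform measure. For a vector $\mathbf h$ of any length $R$ and for $\omega\in\Omega^R$, define

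$$T_{\theta,\omega}(\mathbf h)=\mu_\theta+\sum_{i=1}^Rh_i\big(Y_\theta(\omega_i)-\mu_\theta\big),\qquad\Phi(\mathbf h)=\frac1{m_0}\sum_\theta\mathbb E_\omega\operatorname{dist}\big(T_{\theta,\omega}(\mathbf h),D_\theta\big)^2 .$$

We claim that, for all sufficiently small $\xi$ and independently of $R$, every vector that is not $\xi$-peaked satisfies $\Phi(\mathbf h)\ge\gamma''$. Otherwise, there are vectors $\mathbf h^k$ that are not $(1/k)$-peaked and have $\Phi(\mathbf h^k)<\gamma''$. Since $C>0$, some type has $\sigma_\theta>0$, and Minkowski's inequality gives $\sqrt{m_0\Phi(\mathbf h)}\ge\sigma_\theta\|\mathbf h\|-K$. The norms $\|\mathbf h^k\|$ are thus bounded, which forces $\|\mathbf h^k\|_\infty\to0$.

Pass to a subsequence with $\|\mathbf h^k\|\to\alpha$. By the Lindeberg central limit theorem, or trivially if $\alpha\sigma_\theta=0$, the variables $T_{\theta,\omega}(\mathbf h^k)$ converge in distribution to $\mu_\theta+\alpha\sigma_\theta G$. Their fourth moments are bounded, so $\Phi(\mathbf h^k)\to C(\alpha)$. This contradicts Eq. (18) and proves the claim.

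Fix such a $\xi$ with $(1-\xi)\gamma''>\gamma'$, and take a Smooth Label Cover instance with the parameters from Lemma 5. We introduce one variable with domain $D_\theta$ for each triple $(v,\theta,\omega)$. Then $m=m_0|\mathcal V||\Omega|^R$ and $n\le\beta m$. Let

$$\mathcal A=\big\{\big(T_{\theta,\omega}(\mathbf f_v)\big)_{v,\theta,\omega}\ \big|\ \mathbf f\in\mathcal H\big\},\qquad g_1(\mathbf z)=\operatorname{dist}(\mathbf z,\mathcal A)^2-\gamma'm .$$

The set $\mathcal A$ is a rational affine subspace. Hence $g_1$ is a convex quadratic function whose coefficients can be computed in polynomial time.

In a yes-instance with satisfying labeling $\ell$, the point with coordinates $Y_\theta(\omega_{\ell(v)})$ belongs to $\mathcal A\cap L\cap Y$. The ball of radius $\sqrt{\gamma'm}$ around it lies in $N$.

In a no-instance, consider any $\mathbf z\in L\cap Y$ and the point of $\mathcal A$ given by any $\mathbf f\in\mathcal H$. By Lemma 5 and the claim, their squared distance is at least

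$$\frac m{|\mathcal V|}\sum_v\Phi(\mathbf f_v)\ge(1-\xi)\gamma''m>\gamma'm .$$

The problem is therefore infeasible. The last statement follows because a proposed solution can be checked in polynomial time. □

## 7 The size of the critical radius

It remains to describe how $\gamma$ depends on $K$ and $\beta$. A variable with a wide range can have its mean close to a bound and still have a large variance. Its Gaussian sample then falls outside the box unless $\alpha$ is small. Since all variables share the same factor, a small $\alpha$ in turn makes the binary variables expensive to round. The following theorem quantifies this conflict.

**Theorem 3.** *Let $h=\min\{K^{-1/2},(\beta K^2)^{-1/3}\}$, where the second entry is omitted if $\beta=0$. Then*

$$\frac h{4096}\le\frac14-\gamma(K,\beta)\le\frac{3h}2 .$$

*Proof.* For the first inequality, take $\alpha=h/16$. For a type whose domain has endpoints $0$ and $u$, put $b=\min\{\mu,u-\mu\}$ and $s=\alpha\sigma$. Since $\sigma^2\le\mu(u-\mu)$, we have $s^2\le\alpha^2Kb$.

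A continuous type with $b=0$ costs nothing. If $b>0$, then $\operatorname{dist}(\mu+t,D)\le(|t|-b)_+\le t^2/(4b)$, so its cost is at most $\frac3{16}\alpha^4K^2$. The continuous types thus contribute at most $\frac3{16}\beta\alpha^4K^2\le\alpha/256$ to $C(\alpha)$.

An integer type with $\sigma<\frac14$ costs less than $\frac18$, by Eq. (3). For $\sigma\ge\frac14$, put $\bar s=\min\{s,1\}\ge\alpha/4$. The density of $\mu+sG$ modulo one is at most $1+1/(s\sqrt{2\pi})\le2/\bar s$. Its expected distance to $\mathbb Z+\frac12$ is therefore at least $\bar s/8$. From

$$\operatorname{dist}(t,\mathbb Z)^2\le\tfrac14-\tfrac12\operatorname{dist}(t,\mathbb Z+\tfrac12),$$

we obtain $P(\mu,s)\le\frac14-\bar s/16$. Furthermore, $o(\mu+t)$ vanishes for $|t|\le b+\frac12$ and never exceeds $t^2$. Hence

$$\mathbb E\,o(\mu+sG)\le3\Big(\frac{s^2}{b+1/2}\Big)^2\le3\cdot\frac1{256}\cdot2\bar s\le\frac{\bar s}{32}.$$

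Every integer type thus costs at most $\frac14-\alpha/128$. It follows that $C(\alpha)\le\frac14-\alpha/256$ for every profile, which proves the first inequality.

For the second inequality, we construct profiles. As Eq. (4) is a supremum, we may use real proportions of types. By Eq. (11), the balanced type costs at least $\frac14-\alpha/2$. Every type also satisfies

$$c_\theta(\alpha)\ge\mathbb E(\alpha\sigma G-\mu)_+^2\ge\alpha^2\sigma^2/4-\mu^2.\tag{19}$$

If $h=K^{-1/2}$, we give a fraction $h$ of the integer types the distribution on $\{0,K\}$ with mean $\frac12$, for which $\sigma^2\ge K/4$. The other integer types are balanced.

If $h=(\beta K^2)^{-1/3}$, we let all integer types be balanced. We add $\beta m_0$ continuous types with the distribution on $\{0,K\}$ of mean $h^2K/2$, for which $\sigma^2\ge h^2K^2/4$.

In both cases, Eq. (19) gives

$$C(\alpha)\ge\frac14-\frac h2-\frac\alpha2+\frac{\alpha^2}{16h}\ge\frac14-\frac{3h}2 .\qquad\square$$

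By Theorems 2 and 3, for every fixed $c<\frac12$ it is NP-hard to find a feasible solution when $r^*\ge c\sqrt m$ in each of two settings, even with one convex quadratic constraint. The first has only integer variables, with a sufficiently large fixed range. The second has $m$ binary variables and at most a sufficiently large constant times $m$ continuous variables in $[0,1]$.

## 8 Conclusions

For convex quadratic constraints over a box, with fixed bounds on the variable ranges and on the ratio $n/m$, the radius used by the center-cut algorithm has a sharp computational threshold. At any fixed factor above $\sqrt{\gamma(K,\beta)m}$, a feasible solution can be found in randomized polynomial time with any number of constraints. At any fixed factor below it, one constraint makes the problem NP-hard.

The exponent of the running time depends on $K$, $\beta$ and $\epsilon$, and we make no claim about practical performance. We have a closed form for $\gamma$ only in the pure binary case. Lemmas 1 and 2 use the quadratic structure, and the corresponding thresholds for convex polynomial constraints of higher degree are not determined here.
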